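# N-Way Partial Least Squares Is Rate-Optimal for Small Tensor Envelopes but Not for Rank-One Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** N-way partial least squares (N-PLS) is the classical PLS algorithm for tensor predictors, yet it has lacked a population model and a theory of its risk. We supply both for a scalar response. Under a separable covariance, the population weight vectors span exactly the tensor envelope. With normal data and a well-conditioned covariance, separable or not, N-PLS attains the minimax rate $\sigma^2p/n$ when the envelope dimensions and the signal-to-noise ratio are bounded. Here $p$ is the largest mode dimension and $\sigma^2$ is the noise variance.

Our main result shows that low rank cannot replace the envelope. Consider $p\times p$ predictors, rank-one coefficients of norm at most $R$, and condition numbers bounded by a large constant. The worst-case squared error of optimally stopped N-PLS then has exact order $R\sigma\sqrt{p/n}$, although the minimax rate remains $\sigma^2p/n$. This holds for $p\ll n\le p^2$ and $\sigma\sqrt{p/n}\ll R\le\sigma/\log^2(n/p)$. The lower bound uses a nonseparable covariance. It covers in-sample prediction with any number of components, and estimation with at most $n/p$ components. Regression on the full latent tensor removes the loss, up to logarithms.

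**Keywords:** Dimension reduction; Envelope; Greedy algorithm; Multidimensional array; Partial least squares; Reduced rank regression

## 1. Introduction

Many instruments record an array for each subject. Fluorescence spectroscopy produces a matrix indexed by excitation and emission wavelengths, and electroencephalography produces one indexed by channel and time. Regression on such predictors usually involves far more coefficients than observations, so some reduction of dimension is unavoidable.

Partial least squares (PLS) is a standard way to achieve it. For a vector predictor, its population model was identified by Helland (1988) and related to envelopes by Cook, Helland, and Su (2013). For a tensor predictor, the classical algorithm is the N-way PLS (N-PLS) of Bro (1996). Zhang and Li (2017) pointed out that N-PLS and its variants had neither a population interpretation nor tractable statistical properties. They designed a different algorithm, showed that it targets the tensor envelope, and proved its consistency in fixed dimensions. They also contrasted the envelope with the reduced rank principle of Zhou, Li, and Zhu (2013). This leaves the question of which of the two structures, if either, N-PLS exploits. Since N-PLS builds its estimate from rank-one tensors, low rank would seem the natural answer.

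In this article, we show that the answer is the envelope. We work with a scalar response and obtain three results.

- First, under a separable covariance, the population N-PLS weights span exactly the tensor envelope.
- Second, under normality and a bounded condition number, N-PLS attains the minimax rate for envelopes of bounded dimension and bounded signals. Neither separability nor an eigengap is needed.
- Third, and most importantly, we determine its worst-case error for a rank-one matrix coefficient when $p\ll n\le p^2$ and the condition number is bounded by a large constant. At the strongest signal we treat, the error is $\sigma^2\sqrt{p/n}$ up to a logarithmic factor, against the minimax rate $\sigma^2p/n$. No stopping rule using at most $n/p$ components avoids this loss, and for in-sample prediction no stopping rule at all does.

Our work touches several lines of research. N-PLS is an orthogonal greedy algorithm, so the general upper bounds of DeVore and Temlyakov (1996) and Barron et al. (2008) are relevant, and our upper bound in the rank-one problem follows their argument. Lower bounds for greedy algorithms are known for general dictionaries (Siegel and Xu 2022; Klusowski and Siegel 2023). Here the dictionary is prescribed, the loss is well conditioned, and the target is a single element of the dictionary. In the analogous sparse vector problem, orthogonal matching pursuit succeeds in a bounded number of steps (Zhang 2011).

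For matrices, Wang et al. (2015) analyzed orthogonal rank-one matrix pursuit, which uses the same selection and refitting steps as N-PLS. Their geometric rate deteriorates with the dimension. Dimension-free geometric rates are known for algorithms that refit many more coefficients (Shalev-Shwartz, Gonen, and Shamir 2011; Axiotis and Sviridenko 2021). We prove that no such rate holds for N-PLS, and that its slow convergence survives sampling noise for long enough to change the statistical rate.

We use the following notation. Tensors lie in $\mathbb R^{p_1\times\cdots\times p_m}$, and $p=\max_kp_k$. The mode-$k$ matricization of $A$ is $A_{(k)}$, and the ranks of these matrices are the *mode ranks*. The spectral norm $\|A\|$ is the maximum of $\langle A,W\rangle$ over rank-one $W$ with $\|W\|_F=1$, and $\|A\|_*$ is its dual, the nuclear norm. Covariances act as operators on tensors, and $\|A\|_\Sigma^2=\langle A,\Sigma A\rangle$. The letters $c,C$ denote positive constants that may change from line to line.

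Section 2 describes the algorithm. Section 3 gives its population interpretation and its rates. Section 4 compares it with alternative methods, and Section 5 is a discussion. The proofs are collected in the Supplementary Materials.

## 2. N-Way PLS Algorithm

At each step, N-PLS finds the rank-one weight whose score has the largest covariance with the current residual. It then regresses the response on all scores found so far. Bro (1996) also deflates the predictor. Deflation changes a new score only by a combination of earlier scores, to which the residual is orthogonal, so it affects neither the weights nor the fit (see de Jong 1998). We may therefore state the method as follows.

**Algorithm 1 (N-PLS).** The input is a covariance operator $S$ and a cross covariance tensor $G_0$. Set $B_0=0$. For $t=0,1,\ldots$, as long as $G_t\ne0$:

1. Find $W_{t+1}=w_{1,t+1}\otimes\cdots\otimes w_{m,t+1}$, with unit factors, that maximizes $\langle G_t,W\rangle$.
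2. Let $B_{t+1}$ minimize $\langle A,SA\rangle-2\langle G_0,A\rangle$ over $A\in\mathcal W_{t+1}=\operatorname{span}(W_1,\ldots,W_{t+1})$.
3. Set $G_{t+1}=G_0-SB_{t+1}$.

If the algorithm stops, all later iterates are set equal to the last one. Ties may be broken arbitrarily. For $m=1$ this is ordinary PLS. For $m=2$, Step 1 computes a leading pair of singular vectors.

The *population version* takes $S=\Sigma=\operatorname{cov}(X)$ and $G_0=\operatorname{cov}(X,Y)$. The *sample version*, whose iterates we denote by $\widehat B_t$, takes
$$SA=\frac1n\sum_{i=1}^n\langle X_i,A\rangle X_i,\qquad G_0=\frac1n\sum_{i=1}^nY_iX_i .$$
In this version, $\|\widehat B_t-B\|_S^2$ is the in-sample prediction error.

## 3. N-Way PLS Population Model

### 3.1 A Population Model

We consider $n$ independent observations from
$$Y=\langle B,X\rangle+\sigma\zeta,\qquad X\sim N(0,\Sigma),\quad \zeta\sim N(0,1),\tag{1}$$
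where $\zeta$ is independent of $X$ and $\Sigma>0$. Normality is used only for the sample results. We call $\Sigma$ *$\kappa$-conditioned* if its eigenvalues lie in $[1/\kappa,\kappa]$. The out-of-sample prediction error is then equivalent to the squared Frobenius error.

The generalized sparsity principle of Zhang and Li (2017) provides subspaces $\mathcal S_k\subseteq\mathbb R^{p_k}$ such that
$$\mathcal T=\mathcal S_1\otimes\cdots\otimes\mathcal S_m\quad\text{satisfies}\quad B\in\mathcal T,\qquad\Sigma\mathcal T=\mathcal T.\tag{2}$$
This condition does not require separability. Suppose that $\Sigma$ is separable, so that it acts as $\Sigma_k$ on mode $k$. The *tensor envelope* is then obtained by taking $\mathcal S_k$ to be $\mathcal E_{\Sigma_k}(B_{(k)})$, the smallest reducing subspace of $\Sigma_k$ that contains $\operatorname{span}(B_{(k)})$. We write $u_k$ for its dimension.

### 3.2 Population Interpretation of N-PLS

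**Theorem 3.1.** *Let $B\neq0$. Under (2), all population weights $W_t$ lie in $\mathcal T$, and the algorithm stops at some $t^*\le\dim\mathcal T$ with $B_{t^*}=B$. If $\Sigma$ is separable, then*
$$\operatorname{span}(w_{k,1},\ldots,w_{k,t^*})=\mathcal E_{\Sigma_k}(B_{(k)}),\qquad k=1,\ldots,m,$$
*and hence $\max_ku_k\le t^*\le\prod_ku_k$.*

Thus N-PLS recovers the same subspaces as the algorithm of Zhang and Li (2017), although it never forms the matrices $\Sigma_k$. The theorem also suggests that rank is not what governs the number of components. If each $\Sigma_k$ has distinct eigenvalues, a generic rank-one $B$ has $u_k=p_k$, so that $t^*\ge p$.

### 3.3 Slow Convergence to a Rank-One Coefficient

A large $t^*$ would be harmless if the error decreased geometrically, as it does for vector PLS under a well-conditioned covariance. The following construction shows that it need not.

Let $m=2$ and $p_1=p_2=p\ge2q+1$. Choose distinct coordinate vectors $e_0,\ldots,e_q,g_1,\ldots,g_q$. Regard $0,\ldots,q$ as the vertices of a tree in which $b\ge1$ has parent $a=\lfloor b/4\rfloor$. From now on, $a$ always denotes the parent of $b$. Define
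$$M_b=e_be_b^{\mathsf T},\qquad A_b=e_be_a^{\mathsf T}-e_ae_b^{\mathsf T},\qquad J_b=g_bg_b^{\mathsf T},\qquad J_{q+1}=0 .$$
Let $\mathcal V$ be the $(3q+1)$-dimensional span of these matrices, and let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. Put $D_0=M_0+2J_1$ and, for $1\le b\le q$,
$$D_{3b-2}=-M_b+A_b-2J_b,\qquad D_{3b-1}=-2A_b,\qquad D_{3b}=2M_b+A_b+2J_{b+1}.$$
Let $LE=(\langle D_i,E\rangle)_{i=0}^{3q}$. For $0<\lambda\le1$, set
$$B=M_0,\qquad\Sigma=L^*L+\lambda\Pi.\tag{3}$$

**Proposition 3.1.** *The covariance (3) is $(C/\lambda)$-conditioned, where $C$ is an absolute constant. The population iterates satisfy*
$$\|B-B_t\|_\Sigma^2=\frac1{t+1},\qquad 0\le t\le3q .$$

The mechanism is simple. The algorithm selects, in order,
$$W^\circ_{3b-2}=J_b,\qquad W^\circ_{3b-1}=\tfrac12(M_a-M_b+A_b),\qquad W^\circ_{3b}=\tfrac12(M_a-M_b-A_b).\tag{4}$$
The last two equal $e_+e_-^{\mathsf T}$ and $e_-e_+^{\mathsf T}$, where $e_\pm=(e_a\pm e_b)/\sqrt2$, and their sum is $M_a-M_b$. They allow the algorithm to move diagonal error from a vertex to its child, but never to remove it. The covariance makes the next edge of the tree the most attractive choice at every stage. It does so by hiding, among rank-one matrices, a chain quadratic of the kind used in lower bounds for gradient methods (Nesterov 2004).

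### 3.4 Asymptotics

We now allow the dimensions to grow with $n$. The first result concerns the envelope model.

**Theorem 3.2.** *Assume (1) and (2), let $\Sigma$ be $\kappa$-conditioned, and let $t\ge\dim\mathcal T$. There is a constant $C$, depending only on $m$, $\kappa$ and $t$, such that for $n\ge Cp$,*
$$\|\widehat B_t-B\|_F^2\le C(\sigma^2+\|B\|_F^2)\,\frac pn$$
*with probability at least $1-Ce^{-p}$.*

For $\|B\|_F\le\sigma$, this rate is minimax. Indeed, taking $\Sigma=I$ and fixing all but the longest factor of a rank-one $B$ gives an ordinary $p$-dimensional regression in which every $u_k$ equals one.

Our main result concerns the reduced rank model. Let $\mathcal P(R,\kappa)$ be the class of models (1) in which $X$ is a $p\times p$ matrix, $B$ has rank one, $\|B\|_F\le R$, and $\Sigma$ is $\kappa$-conditioned.

**Theorem 3.3.** *There is an absolute constant $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, the following holds with constants $c,C$ depending only on $\kappa$. Suppose that*
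$$Cp\le n\le p^2,\qquad C\sigma\sqrt{p/n}\le R\le\sigma/\log^2(n/p).$$

*(a) Let $t=\lceil (R/\sigma)\sqrt{n/p}\,\rceil$. For every model in $\mathcal P(R,\kappa)$, with probability at least $1-Ce^{-p}$,*
$$\|\widehat B_t-B\|_F^2+\|\widehat B_t-B\|_S^2\le CR\sigma\sqrt{p/n}.$$

*(b) For some model in $\mathcal P(R,\kappa)$, with probability at least $1-Ce^{-c\sqrt p}$,*
$$\inf_{t\ge0}\|\widehat B_t-B\|_S^2\ge cR\sigma\sqrt{p/n},\qquad\min_{0\le t\le n/p}\|\widehat B_t-B\|_F^2\ge cR\sigma\sqrt{p/n}.$$

Part (b) holds for all the stated values of $t$ simultaneously. It therefore applies to cross-validation, and even to an oracle that knows $B$. The restriction $t\le n/p$ is mild, since $n/p$ components already involve about $2n$ weight parameters.

Part (b) is not a routine perturbation of Proposition 3.1. At step $t$, the population gradient has spectral norm of order $R/t$, and the noise has spectral norm of order $\sigma\sqrt{p/n}$. To obtain the sharp rate, we must follow the sample algorithm until these are within a constant factor of each other. We must also show that the noise absorbed by then is never removed.

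## 4. Comparison

### 4.1 Reduced Rank Tensor Regression

The minimax rate over $\mathcal P(R,\kappa)$ is $\sigma^2p/n$. It is attained by least squares under a rank-one constraint, which is the estimator of Zhou, Li, and Zhu (2013), and by nuclear norm penalization (Negahban and Wainwright 2011). By Theorem 3.3, N-PLS is worse by the factor $(R/\sigma)\sqrt{n/p}$. This factor can be as large as $\sqrt p/\log^2p$.

The example in part (b) does satisfy (2), with $\mathcal S_1$ and $\mathcal S_2$ spanned by the $e_b$ and $g_b$. Their dimension is of order $(R/\sigma)\sqrt{n/p}$. Hence the constant in Theorem 3.2 must grow with the dimension of the envelope, even when the rank stays at one.

### 4.2 Tensor Envelope PLS

The algorithm of Zhang and Li (2017) ends by regressing $Y$ on a whole latent tensor. N-PLS uses only the diagonal of that tensor, and this is the source of the loss. Let $\widetilde B_t$ be the iterates of Algorithm 1 when $\mathcal W_t$ is replaced by
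$$\mathcal U_t=\bigotimes_{k=1}^m\operatorname{span}(w_{k,1},\ldots,w_{k,t}).$$
For matrices, this is the algorithm of Shalev-Shwartz, Gonen, and Shamir (2011). The next result adapts the analysis of Axiotis and Sviridenko (2021) to tensors.

**Proposition 4.1.** *Assume (1), with $\Sigma$ $\kappa$-conditioned, $\|B\|_F\le\sigma$, and all mode ranks of $B$ at most $r$. There are constants $C_1,C$, depending only on $m,r,\kappa$, such that for $n\ge Cp$ and $t=\lceil C_1\log(n/p)\rceil$,*
$$\|\widetilde B_t-B\|_F^2\le C\sigma^2\,\frac pn\,\log^{m-1}(n/p)$$
*with probability at least $1-Ce^{-p}$.*

## 5. Discussion

We have shown that N-PLS has the tensor envelope as its population model, that it is rate-optimal for small envelopes, and that it can be far from optimal for a rank-one coefficient. Several limitations should be noted.

First, Theorem 3.3 is a worst-case statement. The constant $\kappa_0$ is large, and the least favorable covariance is not separable. We do not know the sharp rate for a rank-one coefficient under a separable covariance, or under a condition number close to one. Second, the lower bound is proved for matrix predictors, and for signals a logarithmic factor below the noise level. Third, for $m\ge3$ our results assume that Step 1 is solved exactly, which is NP-hard in general (Hillar and Lim 2013). Finally, multivariate responses and the higher-order PLS of Zhao et al. (2013) remain to be studied.

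## Supplementary Materials: Proofs

### S.1 Preliminaries

Let $E_t$ be $B$ minus the $t$th iterate, and let $\tau_t=\|G_t\|$. In the sample version, $G_t=SE_t+\Xi$, where $\Xi=\sigma n^{-1}\sum_i\zeta_iX_i$.

The normal equations give $G_t\perp\mathcal W_t$. Since $G_t$ lies in the range of $S$, $\tau_t>0$ implies $W_{t+1}\notin\mathcal W_t+\ker S$. So the weights are linearly independent, and Step 2 has a unique solution. We also use *stationarity*: contracting $G_t$ with all factors of $W_{t+1}$ except the $k$th gives $\tau_tw_{k,t+1}$.

**Lemma S.1.** *Let $n\ge p$ and let $\Sigma$ be $\kappa$-conditioned. With probability at least $1-Ce^{-p}$, we have $\|\Xi\|\le C\sigma\sqrt{p/n}$ and, with $\delta=C\sqrt{p/n}$,*
$$\big|\|A\|_S-\|A\|_\Sigma\big|\le\delta\|A\|_*\quad\text{for all }A.\tag{S.1}$$

*Proof.* A net on the $m$ unit spheres gives $\mathbb E\|X\|\le C\sqrt p$. Given $\boldsymbol\zeta=(\zeta_1,\ldots,\zeta_n)$, the tensor $\Xi$ is distributed as $\sigma\|\boldsymbol\zeta\|X/n$. Gaussian concentration gives the first claim.

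For the second, we use the matrix deviation inequality (Liaw et al. 2017). If $\Gamma$ is a standard normal matrix with $n$ rows and $\mathcal K$ is a bounded set, then with probability at least $1-2e^{-u^2}$,
$$\sup_{x\in\mathcal K}\big|\|\Gamma x\|-\sqrt n\|x\|\big|\le C\Big(\mathbb E\sup_{x\in\mathcal K}|\langle g,x\rangle|+u\sup_{x\in\mathcal K}\|x\|\Big),$$
where $g$ is standard normal. Take $u=\sqrt p$ and $\mathcal K=\Sigma^{1/2}\{A:\|A\|_*\le1\}$. ∎

A tensor with mode ranks at most $r$ is a sum of at most $r^{m-1}$ orthogonal rank-one tensors. Hence $\|A\|_*\le r^{(m-1)/2}\|A\|_F$. If $\delta r^{(m-1)/2}$ is small, then (S.1) and polarization give, for two such tensors,
$$\|A\|_S\asymp\|A\|_F,\qquad|\langle A,(S-\Sigma)A'\rangle|\le C\delta r^{(m-1)/2}\|A\|_F\|A'\|_F .\tag{S.2}$$

Let $f_t=\|E_t\|_S^2+2\langle\Xi,E_t\rangle$. This is the training loss of the $t$th iterate minus that of $B$. The definition of $G_t$, and a line search along $W_{t+1}$, give
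$$f_t\le2\langle G_t,E_t\rangle,\qquad f_{t+1}\le f_t-c\tau_t^2.\tag{S.3}$$

**Lemma S.2.** *Let $m=2$, let $B$ have rank one with $\|B\|_F\le R$, and let $\|\Xi\|\le\varepsilon$. If (S.1) holds and $\delta\sqrt{t+1}$ is sufficiently small, then*
$$\|E_t\|_F^2+\|E_t\|_S^2\le C\{R^2/(t+1)+(t+1)\varepsilon^2\}.$$

*Proof.* The case $t=0$ is clear. Since $G_s\perp\widehat B_s$, (S.3) gives $f_s\le2\langle G_s,B\rangle\le2R\tau_s$. So $f_{s+1}\le f_s-cf_s^2/R^2$ while $f_s>0$, and therefore $f_t\le CR^2/t$. As $E_t$ has rank at most $t+1$, we have $c\|E_t\|_F^2\le f_t+2\varepsilon\sqrt{t+1}\|E_t\|_F$. The claim follows. ∎

Lemmas S.1 and S.2 prove Theorem 3.3(a).

### S.2 Proofs of Theorem 3.1, Theorem 3.2 and Proposition 4.1

*Proof of Theorem 3.1.* If $B_t\in\mathcal T$, then $G_t=\Sigma E_t\in\mathcal T$, and stationarity gives $W_{t+1}\in\mathcal T$. By induction, all weights lie in $\mathcal T$. They are linearly independent, so $t^*\le\dim\mathcal T$. At termination $\Sigma E_{t^*}=0$, which gives $B_{t^*}=B$.

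Now let $\Sigma$ be separable, and let $U_k=\operatorname{span}(w_{k,1},\ldots,w_{k,t^*})$. By the first part, $U_k$ lies in the mode-$k$ envelope. Both $B$ and every $B_t$ belong to $\bigotimes_kU_k$, so every $G_t$ belongs to $\bigotimes_k\Sigma_kU_k$. Stationarity gives $U_k\subseteq\Sigma_kU_k$, and equality follows by comparing dimensions. Thus $U_k$ reduces $\Sigma_k$ and contains $\operatorname{span}(B_{(k)})$, so it contains the envelope. ∎

*Proof of Theorem 3.2.* Work on the event of Lemma S.1, and put $\eta=(\sigma+\|B\|_F)\sqrt{p/n}$. On tensors with mode ranks at most $2t+2$, all our norms are equivalent up to constants.

For $s\le s'\le t$, the difference $D=E_s-E_{s'}$ satisfies $\|D\|_S^2=\langle G_s,D\rangle=\langle SE_s+\Xi,D\rangle$. Hence
$$\|E_{s'}\|_F\le C(\|E_s\|_F+\eta).\tag{S.4}$$
In particular $\|E_{s}\|_F\le C(\|B\|_F+\eta)$, and (S.2) gives $\|G_s-\Sigma E_s\|\le C\eta$ for $s\le t$.

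Suppose that $\|E_t\|_F>K\eta$ for a large constant $K$. By (S.4), $\|E_s\|_F\ge cK\eta$ and $\|E_{s'}\|_F\le C\|E_s\|_F$ whenever $s\le s'\le t$. Also $\|E_s\|_\Sigma^2\le C(\tau_s+\eta)\|E_s\|_F$, so $\tau_s\ge c\|E_s\|_F>0$. Thus $W_1,\ldots,W_{t+1}$ exist. For $V\in\mathcal W_s$,
$$\tau_s=\langle G_s,W_{s+1}-V\rangle\le C\tau_s\|W_{s+1}-V\|_F .$$
So each weight is at distance at least $c$ from the span of its predecessors. Consequently
$$\Big\|\sum_{j\le t+1}\alpha_jW_j\Big\|_F\ge c\|\alpha\|\quad\text{for all }\alpha.\tag{S.5}$$

Let $Q$ be the projection onto $\mathcal T^\perp$, and put $z_s=\|QE_s\|_F$, so that $z_0=0$. By (2), $G_s$ is within $C(z_s+\eta)$ of $\mathcal T$ in spectral norm. By stationarity, $w_{k,s+1}$ is within $C(z_s+\eta)/\tau_s$ of $\mathcal S_k$. Hence
$$\|QW_{s+1}\|_F\le C(z_s+\eta)/\|E_s\|_F .$$
By (S.5), the coefficient of $W_j$ in $E_s-E_{s+1}$ is at most $C\|E_s\|_F\le C\|E_{j-1}\|_F$ in absolute value. Therefore $z_{s+1}\le z_s+C\sum_{j\le s}(z_j+\eta)$, which gives $z_s\le C\eta$ for $s\le t$. It follows that $\|QW_j\|_F\le C/K$ for $j\le t+1$.

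Since $t+1>\dim\mathcal T$, some combination $\sum\alpha_jW_j$ with $\|\alpha\|=1$ is orthogonal to $\mathcal T$. Its norm is at most $C/K$, which contradicts (S.5) when $K$ is large. ∎

*Proof of Proposition 4.1.* Inequalities (S.3) hold for this algorithm too. Put $\eta^2=\sigma^2(p/n)(t+r)^{m-1}$. For large $n/p$, (S.2) applies and gives $\|E_s\|_F^2\le C(f_s+C\eta^2)$ for $s\le t$.

Let $B'$ be the orthogonal projection of $B$ onto $\mathcal U_s$. Then $B-B'$ has mode ranks at most $2r$, and $\|B-B'\|_F\le\|E_s\|_F$. Since $G_s\perp\mathcal U_s$,
$$f_s\le2\langle G_s,B-B'\rangle\le C\tau_s\|E_s\|_F .$$
So, while $f_s\ge\eta^2$, we have $\tau_s^2\ge cf_s$ and $f_{s+1}\le(1-c)f_s$, with $c$ independent of $t$. As $f_0\le C\sigma^2$, a large enough $C_1$ gives $f_t\le\eta^2$. ∎

### S.3 Proof of Proposition 3.1, and a Lemma on the Tree

Clearly $\|L\|\le C$. For $E\in\mathcal V$, write $\ell=LE$, $x_b=\langle M_b,E\rangle$, $y_b=\langle A_b,E\rangle$ and $z_b=\langle J_b,E\rangle$. With out-of-range terms equal to zero, for $b\ge1$,
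$$y_b=-\tfrac12\ell_{3b-1},\qquad 2x_b=x_{b+1}-y_b-y_{b+1}+\ell_{3b}+\ell_{3b+1},\qquad 2z_b=y_b-x_b-\ell_{3b-2},$$
and $x_0=\ell_0-2z_1$. The recursion for $x_b$ contracts by $1/2$. So $L$ is invertible on $\mathcal V$, and its inverse is bounded by an absolute constant in both the Euclidean and the maximum norms. This proves the claim on conditioning.

Put $Z_s=D_0+\cdots+D_s$ and $P_b=M_0+\cdots+M_b$. Then $Z_{3q}=P_q$, and
$$Z_{3b-3}=P_{b-1}+2J_b,\qquad Z_{3b-2}=P_{b-1}-M_b+A_b,\qquad Z_{3b-1}=P_{b-1}-M_b-A_b .$$
Let $I_j$ be the set of coordinates used by $W_j^\circ$, either $\{g_b\}$ or $\{e_a,e_b\}$. Each coordinate belongs to at most ten of these sets. By inspection,
$$\langle Z_s,B\rangle=1,\qquad\langle Z_s,W_j^\circ\rangle=0\ \ (j\le s),\qquad Z_{j-1}=2W_j^\circ+P^{(j)},\tag{S.6}$$
where $P^{(j)}$ is a diagonal projection that vanishes on $I_j$.

Let $\ell^\circ(s)$ have entries $1/(s+1)$ in positions $0,\ldots,s$ and zeros elsewhere. Let $E_s^\circ\in\mathcal V$ solve $LE_s^\circ=\ell^\circ(s)$. Then $B-E_s^\circ$ is orthogonal to $Z_s,\ldots,Z_{3q}$. The subspace of $\mathcal V$ with this property has dimension $s$, and by (S.6) it is spanned by $W_1^\circ,\ldots,W_s^\circ$.

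Moreover, $\Sigma E_s^\circ=Z_s/(s+1)$ is orthogonal to these weights, and for $s<3q$ its unique leading singular pair gives $W_{s+1}^\circ$. By induction $E_s=E_s^\circ$, and so $\|E_s\|_\Sigma^2=\|\ell^\circ(s)\|^2=1/(s+1)$. ∎

Next, let $G=L^*\ell+N$, where the entries of $N$ are bounded by $\nu$, and write $h_b=\langle G,M_b\rangle$. Direct calculation gives
$$\begin{aligned}
&h_0=\ell_0+O(\nu),\qquad h_b=2\ell_{3b}-\ell_{3b-2}+O(\nu),\\
&\langle G,W^\circ_{3b-2}\rangle=2(\ell_{3b-3}-\ell_{3b-2})+O(\nu),\\
&\langle G,W^\circ_{3b-1}\rangle=\tfrac12(h_a+3\ell_{3b-2}-4\ell_{3b-1})+O(\nu),\\
&\langle G,W^\circ_{3b-1}+W^\circ_{3b}\rangle=h_a-h_b .
\end{aligned}\tag{S.7}$$

**Lemma S.3.** *If $|\langle G,W_j^\circ\rangle|\le\gamma j$ for all $j\le s$, then $\max_{i\le s}|\ell_i-\ell_0|\le C(\gamma s+\nu)$.*

*Proof.* Vertex labels decrease geometrically along the path to the root. Summing the last identity along this path gives $h_b=\ell_0+O(\gamma s+\nu)$ for $3b\le s$. Up to errors of the same order, and for indices at most $s$, (S.7) then gives
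$$\ell_{3b-2}=\ell_{3b-3},\qquad\ell_{3b-1}=\tfrac14(\ell_0+3\ell_{3b-2}),\qquad\ell_{3b}=\tfrac12(\ell_0+\ell_{3b-2}).$$
The resulting recursion for $\ell_{3b}-\ell_0$ contracts by $1/2$. ∎

### S.4 Stability of the Slow Trajectory

Let $|A|$ denote the matrix of absolute entries of $A$, and put $\|A\|_+=\|\,|A|\,\|$. This norm is monotone in $|A|$, and $\|A\|\le\|A\|_+\le\|A\|_F$.

**Proposition S.1.** *There are absolute constants $\lambda,c_0,c_1\in(0,1)$ with the following property. Let $0<\varepsilon\le c_0^2$ and $T=\lfloor c_0/\varepsilon\rfloor$, and take the model (3) with $3q\ge T$. Suppose that the data satisfy*

1. *$\|\Xi\|_+\le\varepsilon$;*
2. *inequality (S.1) with $\delta\le c_0\varepsilon/\log^{3/2}T$;*
3. *$\|\Xi g_b\|\ge\varepsilon/100$ and $|g_b^{\mathsf T}\Xi g_b|\le c_0^2\varepsilon$ for every $b$.*

*Then $\|E_t\|_S^2\ge c_1\varepsilon$ for all $t\ge0$.*

*Proof.* We choose a large absolute constant $K$, then $\lambda=K^{-3}$, and then $c_0$ small in terms of $K$. In this proof, $c$, $C$ and $O(\cdot)$ do not depend on these choices, while $C_\lambda$ may depend on $\lambda$. Since $K^2\varepsilon T\le K^2c_0$ is small, a term of size $O\{(K\varepsilon j)^2\}$ with $j\le T$ is $O(\varepsilon j)$. We call such a term *second order*.

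Write $W_j=u_jv_j^{\mathsf T}$ and $W_j^\circ=u_j^\circ v_j^{\circ\mathsf T}$, with unit vectors and $\langle u_j,u_j^\circ\rangle\ge0$. Put
$$\phi_j=(u_j-u_j^\circ)/j,\qquad\psi_j=(v_j-v_j^\circ)/j .$$
Let $U_t,V_t,U_t^\circ,\Phi_t,\Psi_t$ be the matrices formed by the first $t$ of the corresponding vectors. We prove by induction on $t\le T$ that the algorithm produces $t$ weights and that
$$\|\Phi_t\|_+\le K\varepsilon,\qquad\|\Psi_t\|_+\le K\varepsilon.\tag{S.8}$$
The case $t=0$ is empty. Assume (S.8) at $t$. Then $\|W_j-W_j^\circ\|_*\le2K\varepsilon j$ for $j\le t$, and $\|U_t\|_+,\|V_t\|_+,\|U_t^\circ\|_+\le C$.

For $s\le t$, write $\widehat B_s=\sum_{j\le s}\beta_{sj}W_j$, and define
$$\Omega_s=\sum_{j\le s}\beta_{sj}(W_j-W_j^\circ),\qquad\Theta_s=(S-\Sigma)E_s,\qquad\ell=\ell(s)=LE_s .$$
The matrix $E_s'=E_s+\Omega_s=B-\sum_j\beta_{sj}W_j^\circ$ lies in $\mathcal V$. Therefore
$$G_s=L^*\ell+N_s,\qquad N_s=\Xi-\lambda\Pi\Omega_s+\Theta_s .$$
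Put $\Delta_s=G_s-Z_s/(s+1)=L^*(\ell-\ell^\circ)+N_s$. By Lemma S.2 and (S.2),
$$\|E_s\|_F\le C_\lambda/\sqrt{s+1},\qquad\|\Theta_s\|\le C_\lambda\delta\le\varepsilon/K^2 .\tag{S.9}$$

**Step 1: rough bounds.** Let $\omega=\max_{j\le s}j|\beta_{sj}|$, and let
$$F=|\Phi_t||V_t|^{\mathsf T}+|U_t^\circ||\Psi_t|^{\mathsf T}.$$
Then $\|F\|\le CK\varepsilon$ and, entrywise, $|\Omega_s|\le\omega F$. The map $\Pi$ only deletes some diagonal entries and symmetrizes some off-diagonal pairs, so $|\Pi\Omega_s|\le\omega(F+F^{\mathsf T})$. Hence $\|N_s\|\le C\varepsilon(1+\omega)$.

By (S.6) and the normal equations,
$$\begin{aligned}
&\ell_i=-\langle D_i,\Omega_s\rangle\quad(i>s),\qquad\sum_{i\le s}\ell_i=1-\sum_{j\le s}\beta_{sj}\langle Z_s,W_j-W_j^\circ\rangle,\\
&\langle G_s,W_j^\circ\rangle=-\langle G_s,W_j-W_j^\circ\rangle\quad(j\le s).
\end{aligned}\tag{S.10}$$
The first identity gives $|\ell_i|\le CK\varepsilon\omega$ for $i>s$. The second gives $|\sum_{i\le s}\ell_i-1|\le CK\varepsilon s\omega$. The third lets us apply Lemma S.3 with $\gamma=CK\varepsilon(\|\ell\|_\infty+\|N_s\|)$ and $\nu=\|N_s\|$. Together they yield
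$$\|\ell-\ell^\circ\|_\infty\le CK\varepsilon s\|\ell\|_\infty+CK\varepsilon(1+\omega).$$
Since $K\varepsilon s$ is small, $\|\ell-\ell^\circ\|_\infty\le CK\varepsilon(1+\omega)$.

By the maximum norm bound on $L^{-1}$, every entry of $E_s'$ is at most $\mu=C/(s+1)+CK\varepsilon(1+\omega)$ in absolute value. Setting $\beta_{sj}=0$ for $j>s$, we read from (4) that
$$\beta_{s,3b-2}=-\langle J_b,E_s'\rangle,\qquad\beta_{s,3b}-\beta_{s,3b-1}=\langle A_b,E_s'\rangle,\qquad\beta_{s,3b}+\beta_{s,3b-1}=2\sum_{b'}\langle M_{b'},E_s'\rangle .$$
The last sum runs over the subtree rooted at $b$. Only vertices $b'\le s$ contribute, and there are at most $2s/b$ of them. So $\omega\le Cs\mu\le C+CK\varepsilon T(1+\omega)$, and hence $\omega\le C$. We conclude that, for all $s\le t$,
$$|\beta_{sj}|\le C/j,\qquad\|N_s\|\le C\varepsilon,\qquad\|\ell-\ell^\circ\|_\infty+\|\Delta_s\|\le CK\varepsilon .\tag{S.11}$$
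Steps 2–5 remove the factor $K$ from the last bound.

**Step 2: the singular vectors.** Let $j\le\min(t+1,T)$ and $\Delta=\Delta_{j-1}$. By (S.6),
$$jG_{j-1}=2u_j^\circ v_j^{\circ\mathsf T}+P^{(j)}+j\Delta .$$
In particular $G_{j-1}\ne0$, so $W_j$ exists. The leading singular value of this matrix is $\rho=2+O(K\varepsilon j)$, and the unperturbed singular gap is at least one. The perturbation theorem of Wedin (1972) gives
$$\|u_j-u_j^\circ\|+\|v_j-v_j^\circ\|\le Cj\|\Delta\|.\tag{S.12}$$
For a coordinate $i\notin I_j$, the two singular vector equations, together with $\rho-1\ge1/2$, give
$$|u_j(i)|+|v_j(i)|\le2j\{|(\Delta v_j)(i)|+|(\Delta^{\mathsf T}u_j)(i)|\}.\tag{S.13}$$

Define $\theta_j=\langle M_a+M_b,W_j\rangle$ for $j\in\{3b-1,3b\}$, and $\theta_{3b-2}=0$. In the first case, $u_j^\circ,v_j^\circ$ form an orthonormal basis of $\operatorname{span}(e_a,e_b)$, so
$$\theta_j=\langle u_j,u_j^\circ\rangle\langle v_j,u_j^\circ\rangle+\langle u_j,v_j^\circ\rangle\langle v_j,v_j^\circ\rangle .$$
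The singular vector equations give $\rho\langle u_j,v_j^\circ\rangle=jv_j^{\circ\mathsf T}\Delta v_j$ and $\rho\langle v_j,u_j^\circ\rangle=ju_j^{\mathsf T}\Delta u_j^\circ$. Also $\langle Z_{j-1},M_a+M_b\rangle=0$. Therefore
$$\theta_j=\tfrac j2\langle G_{j-1},M_a+M_b\rangle+O(\varepsilon j),\qquad j\in\{3b-1,3b\}.\tag{S.14}$$

**Step 3: coordinates not yet reached.** We have
$$W_j-W_j^\circ=j(\phi_jv_j^{\circ\mathsf T}+u_j^\circ\psi_j^{\mathsf T})+j^2\phi_j\psi_j^{\mathsf T}.$$
The linear part is supported on the rows and columns in $I_j$. The quadratic parts together contribute at most $CT\|\Phi_t\|_+\|\Psi_t\|_+=O(\varepsilon)$ to any entry of $\Omega_s$. Thus $\langle J_b,\Omega_s\rangle=O(\varepsilon)$ for $s<3b-2$. Similarly, for $s\le3b-2$,
$$\langle M_b,\Omega_s\rangle=O(\varepsilon),\qquad\langle A_b,\Omega_s\rangle=\sum_{j\le s:\ e_a\in I_j}\beta_{sj}\langle A_b,W_j\rangle+O(\varepsilon).\tag{S.15}$$

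We claim that
$$|\langle A_b,W_j\rangle|\le C\varepsilon j\qquad\text{for }j\le\min(t,3b-2).\tag{S.16}$$
If $e_a\notin I_j$, the left side is second order. Otherwise $j\le3b-3$, and we apply (S.13) at the coordinate $e_b$. We may replace $u_j,v_j$ on its right side by $u_j^\circ,v_j^\circ$, at a second-order cost.

In row or column $e_b$ of $L^*(\ell-\ell^\circ)$, the only entry that meets $I_j$ is the one at $e_a$. It equals $\pm(\ell_{3b-2}-2\ell_{3b-1}+\ell_{3b})$, evaluated at time $j-1$. By (S.10), (S.11) and (S.15),
$$\frac{|\langle A_b,W_j\rangle|}{j}\le C\varepsilon+C\sum_{j'<j:\ e_a\in I_{j'}}\frac{|\langle A_b,W_{j'}\rangle|}{j'} .$$
At most ten indices are involved, so (S.16) follows.

By (S.10), (S.15) and (S.16), we now have $\ell_i(s)=O(\varepsilon)$ for all $i>s$, except possibly when $s=3b-1$ and $i=3b$. In that case, the same bounds show that the weights $W_j$ with $j<s$ contribute $O(\varepsilon)$.

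It remains to treat $W_s$. Since $D_{3b}=M_a+M_b-2W_{3b}^\circ+2J_{b+1}$, we have $\langle D_{3b},W_s-W_s^\circ\rangle=\theta_s+O(\varepsilon s)$. By (S.6) and (S.11), $2\beta_{ss}=\langle D_s,E_s'\rangle=1/(s+1)+O(K\varepsilon)$. Also $\theta_s=O(K\varepsilon s)$. Hence
$$\ell_{3b}(3b-1)=-\frac{\theta_{3b-1}}{6b}+O(\varepsilon).\tag{S.17}$$

**Step 4: the traces $\theta_j$.** The explicit form of $Z_s$ and (S.16) give, for $j\le s\le t$,
$$\langle Z_s,W_j\rangle=\theta_j+O(\varepsilon j),\tag{S.18}$$
except that $\theta_j$ is absent when $j=s=3b-1$. Indeed, the diagonal entries on $I_j$ produce $\theta_j$, the term in $A_{b'}$ of $Z_s$ is covered by (S.16), and the remaining terms are second order. In the exceptional case, $Z_s=2W^\circ_{3b}+P^{(3b)}$ and every term is second order. By (S.10) and (S.11),
$$(s+1)\langle G_s,W_j^\circ\rangle=-\langle Z_s,W_j\rangle+O(\varepsilon j).\tag{S.19}$$

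Define $H_0=\Lambda_0=0$ and, for $3\le3b\le t$,
$$H_b=H_a+\theta_{3b-1}+\theta_{3b},\qquad\Lambda_b=\tfrac12(H_b+\Lambda_{b-1}).$$
These numbers do not depend on $s$. Apply (S.7) to $G_s$, with $\nu=C\varepsilon$. By (S.18) and (S.19), $\ell_{3b-2}=\ell_{3b-3}+O(\varepsilon)$ whenever $3b-2\le s$. Summing along the path to the root and then using the contraction, as in Lemma S.3, we obtain for $3b\le s$,
$$h_b-\ell_0=\frac{H_b}{s+1}+O(\varepsilon),\qquad\ell_{3b}-\ell_0=\frac{\Lambda_b}{s+1}+O(\varepsilon).$$
Consequently, at the times $s=3b-2$ and $s=3b-1$,
$$h_a+h_b=\frac{H_a-\Lambda_{b-1}}{s+1}+2\ell_{3b}(s)+O(\varepsilon).$$
At the first of these times $\ell_{3b}=O(\varepsilon)$, and at the second it is given by (S.17). Substitution in (S.14) yields
$$\theta_{3b-1}=\tfrac12(H_a-\Lambda_{b-1})+O(\varepsilon b),\qquad\theta_{3b}=\tfrac14(H_a-\Lambda_{b-1})+O(\varepsilon b).$$
Hence
$$H_b=\tfrac74H_a-\tfrac34\Lambda_{b-1}+O(\varepsilon b),\qquad\Lambda_b=\tfrac78H_a+\tfrac18\Lambda_{b-1}+O(\varepsilon b).$$

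Recall that $a\le b/4$. If $|H_{b'}|\le2C'\varepsilon b'$ and $|\Lambda_{b'}|\le C'\varepsilon b'$ for all $b'<b$, then
$$|H_b|\le(\tfrac{13}8C'+C)\varepsilon b,\qquad|\Lambda_b|\le(\tfrac9{16}C'+C)\varepsilon b .$$
So these bounds persist for a large absolute $C'$. We conclude that $|\theta_j|\le C\varepsilon j$ for all $j\le t$.

**Step 5: sharp bounds.** We repeat the first part of Step 1 with the improved estimates. By (S.18) and (S.19), Lemma S.3 now applies with $\gamma=C\varepsilon/(s+1)$ and $\nu=C\varepsilon$. By (S.10), (S.11) and (S.18), $\sum_{i\le s}\ell_i=1+O(\varepsilon s)$. By Steps 3 and 4, $\ell_i=O(\varepsilon)$ for every $i>s$. Therefore
$$\|\ell(s)-\ell^\circ(s)\|_\infty+\|\Delta_s\|\le C\varepsilon,\qquad s\le t.\tag{S.20}$$

**Step 6: closing the induction.** Let $t<T$. Adding one unit column shows that $\|U_{t+1}\|_+,\|V_{t+1}\|_+\le C$. We first prove that
$$\sum_{j\le t+1}\big(\|\Theta_{j-1}v_j\|^2+\|\Theta_{j-1}^{\mathsf T}u_j\|^2\big)\le C_\lambda\delta^2\log^3T\le\varepsilon^2.\tag{S.21}$$

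Consider a dyadic block of indices $r\le j<2r$ with $j\le t+1$. By the normal equations, the increments of the algorithm are $S$-orthogonal. So in this block
$$E_{j-1}=E_{r-1}-\sum_{r\le i<j}d_iQ_i,$$
where the $Q_i$ are $S$-orthonormal. By (S.9), $\sum d_i^2\le C_\lambda/r$. Combinations of the $Q_i$ have rank at most $2r$.

Take unit vectors $z_j$, and scalars $\alpha_j$ with $\sum\alpha_j^2=1$. The matrix $\sum\alpha_jz_jv_j^{\mathsf T}$ has rank at most $r$ and Frobenius norm at most $C$. By (S.2), the matrix with entries $\langle(S-\Sigma)Q_i,z_jv_j^{\mathsf T}\rangle$ therefore has norm at most $C_\lambda\delta\sqrt r$. Triangular truncation of a matrix of size at most $r$ increases its norm by a factor of at most $C\log(2r)$ (Kwapień and Pełczyński 1970). Treating the term $E_{r-1}$ directly by (S.2), we obtain
$$\sum_j\alpha_j\langle\Theta_{j-1},z_jv_j^{\mathsf T}\rangle\le C_\lambda\delta\log(2r).$$
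Maximize over $\alpha_j$ and $z_j$, square, and sum over the blocks. The argument for $u_j$ is the same. This proves (S.21).

Let $\mathsf A$ be the zero–one matrix marking the positions where elements of $\mathcal V$ can be nonzero. Its row and column sums are bounded. By (S.11) and (S.20), for every $s\le t$,
$$|\Delta_s-\Theta_s|\le F':=C\varepsilon\mathsf A+|\Xi|+C\lambda(F+F^{\mathsf T}).$$
The matrix $F'$ does not depend on $s$, and $\|F'\|\le C\varepsilon$ because $\lambda K\le1$. By (S.12), (S.13) and (S.20), for $j\le t+1$ we have the entrywise bound
$$|\phi_j|+|\psi_j|\le2F'|v_j|+2F'^{\mathsf T}|u_j|+2|\Theta_{j-1}v_j|+2|\Theta_{j-1}^{\mathsf T}u_j|+C\varepsilon\mathbf 1_{I_j}.$$
Collect these columns into a matrix and use (S.21). We obtain $\|\Phi_{t+1}\|_+,\|\Psi_{t+1}\|_+\le C\varepsilon$, with $C$ independent of $K$. Choosing $K\ge C$ completes the induction. In particular, (S.11) and (S.20) hold for all $s\le T$.

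**Step 7: the lower bound.** For $s\le T$, (S.20) gives $\|E_s\|_\Sigma^2\ge\|\ell(s)\|^2\ge1/\{2(s+1)\}\ge c\varepsilon$. By (S.1), $\|E_s\|_S\ge\|E_s\|_\Sigma/2$. This proves the proposition up to time $T$.

For later times, we show that the weights already chosen are correlated with the noise. Fix $j=3b-2\in[T/2,T]$, and write $g=g_b$. Then
$$G_{j-1}=Z_{j-1}/j+L^*(\ell-\ell^\circ)+\Xi+N',\qquad\|N'\|\le C\varepsilon/K^2 .$$
The first two terms have no off-diagonal entries in row or column $g$. By assumption 3, the part of $G_{j-1}g$ orthogonal to $g$ has length at least $\varepsilon/200$. Since $g^{\mathsf T}G_{j-1}g\in[1/j,3/j]$,
$$\langle G_{j-1},W_j-W_j^\circ\rangle\ge\|G_{j-1}g\|-g^{\mathsf T}G_{j-1}g\ge cj\varepsilon^2 .$$

We bound the contributions of the terms other than $\Xi$, using (S.12) and (S.20).

- The term $Z_{j-1}/j$ contributes at most zero, because $W_j^\circ$ maximizes $\langle Z_{j-1},W\rangle$.
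- The term $L^*(\ell-\ell^\circ)$ is block diagonal with respect to $g$ and $g^\perp$, so it contributes $O\{\varepsilon(\varepsilon j)^2\}=O(c_0j\varepsilon^2)$.
- The term $N'$ contributes $O(j\varepsilon^2/K^2)$.

Moreover $|\langle\Xi,W_j^\circ\rangle|\le c_0^2\varepsilon\le4c_0j\varepsilon^2$. For $K$ large and $c_0$ small, it follows that $\langle\Xi,W_j\rangle\ge cT\varepsilon^2$.

Let $W$ be the sum of these $W_j$. Then $\langle\Xi,W\rangle\ge cT^2\varepsilon^2$. Also $\|W\|\le C$ and $W$ has rank at most $T$, so $\|W\|_S\le C\sqrt T$. For every $t\ge T$ we have $W\in\mathcal W_t$, and hence $\langle SE_t,W\rangle=-\langle\Xi,W\rangle$. By the Cauchy–Schwarz inequality,
$$\|E_t\|_S^2\ge cT^3\varepsilon^4\ge c\,c_0^3\,\varepsilon .\qquad∎$$

### S.5 Proof of Theorem 3.3(b)

Fix $\lambda$ and $c_0$ as in Proposition S.1, and let $\kappa_0$ be the resulting bound in Proposition 3.1. Set
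$$\varepsilon=20(\sigma/R)\sqrt{\lambda p/n},\qquad T=\lfloor c_0/\varepsilon\rfloor,\qquad q=\lceil T/3\rceil,\qquad q'=2q+1 .$$
Take the covariance (3) and the coefficient $RM_0$, and divide all responses by $R$.

If the constant $C$ in the theorem is large, then $\varepsilon\le c_0^2$. Moreover,
$$q'\le2T\le C\sqrt{n/p}\big/\log^2(n/p).$$
Since $n\le p^2$, we may assume that $q'$ is at most an arbitrarily small multiple of $\sqrt{\lambda p}$. On the event of Lemma S.1, $\delta\le C\varepsilon/\log^2(n/p)$. This gives assumption 2 of Proposition S.1 when $n/p$ is large.

Given $\boldsymbol\zeta$, the rescaled noise is $\Xi=\{\sigma\|\boldsymbol\zeta\|/(nR)\}\Gamma$, with $\Gamma\sim N(0,\Sigma)$. With probability at least $1-2e^{-cn}$, we have $\|\boldsymbol\zeta\|/\sqrt n\in[1/2,2]$. Place the coordinates $e_b,g_b$ first. Outside the leading $q'\times q'$ block, the entries of $\Gamma$ are independent $N(0,\lambda)$ variables, independent of that block. Normal and chi-squared tail bounds show that, with probability at least $1-Ce^{-cp}$,
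$$\|\Gamma g_b\|\ge\sqrt{\lambda p}/2,\qquad|g_b^{\mathsf T}\Gamma g_b|\le c_0^2\sqrt{\lambda p}\qquad\text{for all }b.$$
This gives assumption 3.

To obtain assumption 1, we change coordinates by the band reduction used in random matrix theory (Bloemendal and Virág 2016). For $i=1,\ldots,p-q'$ in turn, do the following.

- Transform rows $q'+i,\ldots,p$ orthogonally so that column $i$ vanishes below row $q'+i$.
- Transform columns $q'+i,\ldots,p$ orthogonally so that row $i$ vanishes beyond column $q'+i$.

Each transformation is determined by entries independent of the normal entries that it goes on to mix. By rotation invariance, the final matrix has the same leading block and vanishes at distance more than $q'$ from the diagonal. The two outermost diagonals consist of $\sqrt\lambda$ times chi variables with at most $p$ degrees of freedom. The remaining entries in the band are independent $N(0,\lambda)$.

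We bound the absolute sum of each row and each column by Gaussian concentration, using $q'\le c\sqrt{\lambda p}$. With probability at least $1-Ce^{-c\sqrt p}$, the leading block contributes at most $\sqrt{\lambda p}$ to each sum, the other normal entries at most $2\sqrt{\lambda p}$, and the chi entries at most $4\sqrt{\lambda p}$. The Schur test then gives $\|\Gamma\|_+\le7\sqrt{\lambda p}$. So $\|\Xi\|_+\le\varepsilon$ in the new coordinates.

The change of coordinates fixes $B$ and commutes with $\Sigma$. It preserves assumptions 2 and 3, and Algorithm 1 is equivariant under it. Proposition S.1 is deterministic, so it applies even though the coordinates depend on the data. Undoing the scaling, we obtain
$$\|\widehat B_t-B\|_S^2\ge c_1R^2\varepsilon\ge cR\sigma\sqrt{p/n}\qquad\text{for all }t\ge0.$$
Finally, $E_t$ has rank at most $t+1$. For $t\le n/p$, (S.1) gives $\|E_t\|_S\le(C+\delta\sqrt{t+1})\|E_t\|_F\le C\|E_t\|_F$. This proves the second bound. ∎
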